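# Randomized Protection of a Two-Candidate Election Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the election protection game of Yin, Vorobeychik, An and Hazon, a defender protects $k_d$ voter groups, an attacker attacks $k_a$ voter groups, and the attacked groups without protection are deleted. The *risk* of an election is the probability that its outcome changes when both sides randomize optimally. The optimal defense and optimal attack problems studied by Dey, Misra, Nath and Shakya ask whether the risk is $0$ or $1$. For two candidates and a unique winner, sorting answers both questions.

We prove that comparing the risk with a given number is EXP-complete already for majority voting between two candidates, with vote counts in binary. Hence the game cannot be solved in polynomial time, with no complexity assumption. The hardness persists for additive error $2^{-n^\delta}$, where $n$ is the number of groups and $\delta>0$ is any constant, and for elections whose risk lies in any prescribed open subinterval of $(0,1)$. It extends to every scoring rule and the Condorcet rule with any fixed number $m\ge2$ of candidates. If $m$ is unbounded, EXP-completeness also holds for unary vote counts. Finally, with two candidates, binary vote counts and $k_d=1$, the problem is NP-complete and W[1]-hard for the parameter $k_a$.

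## 1 Introduction

An adversary who can disable polling stations or destroy ballot boxes may change the result of an election without changing anybody's opinion. An election authority can guard some of these locations, but rarely all. If no fixed placement of guards stops every attack, the authority should place them at random, so that every attack is as likely as possible to fail. This paper determines how hard it is to do this optimally.

| Setting | Deterministic defense (Optimal Defense) | Randomized defense (Election Risk) |
|---|---|---|
| $m=2$, binary counts | P [17] | **EXP-complete** [Theorem 9] |
| $m=3$, binary counts | NP-complete [4] | **EXP-complete** [Theorem 9] |
| $m$ unbounded, unary counts | NP-complete [17, 4] | **EXP-complete** [Theorem 11] |
| parameter $(k_a,k_d)$, binary counts | FPT [4] | **W[1]-hard**, even for $m=2$, $k_d=1$ [Theorem 6] |

*Table 1: Results for plurality with $m$ candidates. The last column holds for every scoring rule and the Condorcet rule.*

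The computational study of election control goes back to Bartholdi, Tovey and Trick [1]. Yin et al. [17] added a defender and modeled the deletion of voter groups as a zero-sum Stackelberg game with mixed strategies. They solve the game by a double oracle method, which repeatedly calls integer programs for the two NP-hard best response problems.

Dey et al. [4] studied the two deterministic versions of the game. Optimal Defense asks for one defense that stops every attack, and Optimal Attack asks for one attack that beats every defense. They proved both hard for three candidates and gave an $O^*(k_a^{k_d})$ algorithm for the former. Related deterministic models concern protection from bribery [3] and recounts [6]. Some of their variants are $\Sigma_2^p$-complete.

These results leave the complexity of the randomized game open. Its obvious upper bound is EXP, by linear programming. For two candidates with a unique winner, the deterministic versions give no evidence of hardness: each player simply takes the available groups in which the winner has the largest lead.

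Zero-sum games whose payoffs are given by arbitrary circuits are EXP-complete, by Feigenbaum, Koller and Shor [8]. Behnezhad et al. [2] proved the same for a Colonel Blotto game with a general utility function. In such games the payoff function can verify a computation. A two-candidate election offers only a single weighted threshold, and each player is restricted only by a cardinality bound.

**Contribution:** Our main result, Theorem 9, is that the randomized game is EXP-complete for two candidates. As in the three-candidate hardness results of [4], vote counts are written in binary. The hardness already applies to computing the risk to $n^\delta$ bits of accuracy, and the hard elections may have risk near $1\%$, near $50\%$, or near any other level.

Corollary 10 draws three consequences for such elections.

- The game has an unconditional lower bound of $2^{s^{\Omega(1)}}$ in the input length $s$.
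- It is EXP-complete to test the optimality of a natural heuristic, which protects a random subset of the groups with the largest leads.
- Unless EXP = PSPACE, no polynomial-size circuits sample defenses within $2^{-n}$ of optimal.

Fine accuracy is essential here. For inverse polynomial error, approximating the value of any game given by a circuit lies in the polynomial hierarchy [9].

The reduction divides the voter groups into blocks. To reach a certain success probability, the attacker must attack a uniformly random subset of each block. We set the winner's total lead equal to the *expected* damage of such an attack. The damage must always reach this mean, so it always equals it. This averaging argument is familiar from joint mixability [16]. The digits of the equality then impose linear equations on how the blocks are correlated.

The main difficulty is that the defender can exploit these correlations by protecting groups in several blocks. We design equations that verify an arbitrary circuit, although each auxiliary bit almost always equals one common coin. Spreading the protection over several blocks then gains nothing.

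## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $w(S)=\sum_{i\in S}w(i)$, and we identify sets with their indicator vectors. An election has $m\ge2$ candidates and $n$ voter groups. Each group is a multiset of linear orders of the candidates.

**Voting Rules:** A *scoring rule* has, for each $m$, a nonincreasing and nonconstant vector of rational scores, which we assume computable in time polynomial in $m$. It elects the candidates with the highest total score. The *Condorcet rule* elects the candidate who wins all pairwise comparisons if there is one, and all candidates otherwise. For $m=2$, all these rules are the majority rule.

The *lead* of $a$ over $b$ is their score difference under a scoring rule, and their pairwise margin under the Condorcet rule. Leads add up over groups, and $a$ is the unique winner exactly when all its leads are positive.

An *attack* is a set $A\subseteq[n]$ with $|A|\le k_a$. A *defense* is a set $D\subseteq[n]$ with $|D|\le k_d$. We say that $A$ *beats* $D$ if deleting the groups in $A\setminus D$ changes the set of winners.

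**Definition 1 (Risk).** The risk of an election with budgets $k_a,k_d$ is
$$\min_{\sigma}\max_A\ \Pr_{D\sim\sigma}[A\text{ beats }D]\;=\;\max_{\mu}\min_D\ \Pr_{A\sim\mu}[A\text{ beats }D],$$
where $\sigma$ and $\mu$ range over distributions on defenses and attacks. The equality is the minimax theorem.

**Definition 2 (Election Risk).** Given an election, budgets $k_a,k_d$ and a rational number $p$, is the risk at least $p$?

Optimal Defense asks whether the risk is $0$, and Optimal Attack asks whether it is $1$. Election Risk belongs to EXP, since the risk is the value of a linear program of size $2^{O(n)}$.

**Encoding of the Input:** Each group lists its distinct votes with their multiplicities. These are in binary unless we say otherwise. The number $p$ is always in binary.

**Threshold Games:** A *threshold game* consists of budgets $k_a,k_d$ and a set of rivals. Each rival $j$ has weights $w_j:[n]\to\mathbb Z_{\ge0}$ and an integer threshold $1\le T_j\le w_j([n])$. Here $A$ beats $D$ if $w_j(A\setminus D)\ge T_j$ for some $j$, and the risk is defined as above. The next lemma uses the same standard profiles as [4].

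**Lemma 3.** *Fix a scoring rule or the Condorcet rule. From a threshold game with $m-1$ rivals, one can construct in polynomial time an election with $m$ candidates, $n+1$ groups, the same budgets and the same risk. The number of voters is polynomial in $n$, $m$ and the total weight.*

*Proof.* The candidates are $a,b_1,\dots,b_{m-1}$. We claim that for some $g>0$, each $j$ and each sign, there is a profile of $O(m^2)$ votes in which $a$ has lead $\pm g$ over $b_j$ and lead $0$ over the others.

For the Condorcet rule, take two votes that agree on the adjacent pair $a,b_j$ and are otherwise reversed [13].

For a scoring rule, choose two adjacent positions whose scores differ by $g_0>0$. The $m$ cyclic shifts of an order in which $y$ directly follows $x$ tie all candidates. Swapping $x$ and $y$ in the shift where they occupy the chosen positions moves $g_0$ points from $x$ to $y$. Moving $g_0$ points from $b_j$ to every other candidate, or the reverse, proves the claim with $g=mg_0$.

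Now give $a$ the lead $g\,w_j(i)$ over $b_j$ in group $i\in[n]$, and the lead $g(T_j-w_j([n]))\le0$ in group $n+1$. The total lead is $gT_j>0$. Deleting group $n+1$ decreases no lead, so both players may ignore it. Deleting $S\subseteq[n]$ changes the outcome exactly when $w_j(S)\ge T_j$ for some $j$. ∎

Duplicating a rival does not change the risk. Thus hardness for one rival gives hardness for every fixed $m\ge2$ under all our rules. We will specify one-rival games as follows.

**Lemma 4.** *Let $K\ge2$ divide $n$, and put $k_a=n/K$. Let $f_1,\dots,f_E$ be affine functions on $\mathbb R^n$ with integer coefficients, all vanishing at $(1/K,\dots,1/K)$. One can compute in polynomial time positive integer weights $w$, with total $W$ and integer threshold $T=W/K$, such that:*

1. *If $|S|<k_a$, then $w(S)<T$.*
2. *If $|S|=k_a$, then $w(S)-T$ has the sign of the first nonzero number among $f_1(S),\dots,f_E(S)$, and is zero if there is none.*
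3. *A group with a larger coefficient in $f_1$ has a larger weight.*

*Proof.* Put $f_0(S)=|S|-k_a$. Let $C$ bound the sum of the absolute values of the coefficients of each $f_e$, including the constant term. Put $\Lambda=2C+1$, and define $w$ and $T$ by
$$w(S)-T=\sum_{e=0}^E\Lambda^{E-e}f_e(S).$$
Evaluating at $(1/K,\dots,1/K)$ gives $T=W/K$.

A sum $\sum_e\Lambda^{E-e}c_e$ with integers $|c_e|<\Lambda$ has the sign of its first nonzero $c_e$. Applied to the coefficients of one group, this shows that the weights are positive. Applied to the values $f_e(S)$, it gives (1) and (2). Applied to the differences between the coefficients of two groups, it gives (3). ∎

In such a game, call $A$ *viable* if $|A|=k_a$ and $w(A)\ge T$. By (1), $A$ beats $D$ exactly when $A$ is viable and $A\cap D=\emptyset$. The $k_a$ heaviest groups form a viable set. We may therefore assume that the attacker uses only viable sets.

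## 3 W-Hardness Result

We begin with a defender who protects one group. This case shows the averaging argument in its simplest form.

**Definition 5 ($k$-Sum).** Given positive integers $a_1,\dots,a_t$, $M$ and $k$ with $2\le k\le t$, is there a set of $k$ indices $i$ whose numbers $a_i$ sum to $M$?

This problem is NP-complete, and it is W[1]-hard for the parameter $k$ [5].

**Theorem 6.** *For two candidates and $k_d=1$, Election Risk is NP-complete and W[1]-hard parameterized by $k_a$.*

*Proof.* The attacker's linear program has $O(n)$ constraints besides nonnegativity. An optimal basic solution is therefore a certificate of polynomial size, and the problem is in NP.

Given a $k$-Sum instance, let $B=1+\sum_i a_i$ and $K=t-k+2$. We create the following groups, each carrying an integer value.

- There are $K$ *anchors*. Two have the values $\pm(M+kB)$, and the others have value $0$.
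- For each $i\in[t]$, there are two groups with the values $\pm(a_i+B)$.
- There are $(t-k)(k-2)$ further groups of value $0$.

This makes $(k+1)K$ groups. Let $f_1(S)$ be the number of anchors in $S$ minus one, and let $f_2(S)$ be the total value of $S$. Apply Lemma 4, so that $k_a=k+1$, and set $p=1-1/K$.

Suppose first that the $k$-Sum instance has a solution. Join its $k$ positive groups with the negative anchor, and its $k$ negative groups with the positive anchor. For every other index, join its two groups with one zero anchor and $k-2$ further zero groups. This partitions the groups into $K$ viable sets. A uniformly random one of them beats every defense with probability at least $p$.

Conversely, suppose that a distribution on viable sets guarantees $p$. Then every group is attacked with probability at most $1/K$. These probabilities sum to $k+1$, so all of them equal $1/K$, and $\mathbb E[w(A)]=T$. Since $w(A)\ge T$, every set in the support has $w(A)=T$, and hence $f_1(A)=f_2(A)=0$.

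Some set in the support contains the negative anchor. Its other $k$ groups are not anchors and have total value $M+kB$. By the choice of $B$, all of them are positive, so they give a solution. ∎

## 4 The Fractional Matching Problem

Our main reduction starts from the following problem.

**Definition 7 (Fractional Matching).** We are given a circuit that decides membership in a set $R\subseteq(\{0,1\}^\ell)^5$ of *edges*. For $\lambda:R\to\mathbb R_{\ge0}$, the *load* of a vertex $(j,x)\in[5]\times\{0,1\}^\ell$ is $\sum_{e:\,e_j=x}\lambda(e)$. We call $\lambda$ *perfect* if every load is $1$, and *nearly perfect* if every load is within $\theta=2^{-3\ell}$ of $1$. A Yes instance has a perfect $\lambda$. A No instance has no nearly perfect $\lambda$.

A gate-by-gate simulation of a computation by a linear program may double the error at each step, which gives only a doubly exponentially small gap. We avoid this loss with known tools: low-degree extensions restricted to curves, as in Feige and Kilian [7], Shen's degree reduction [14], and the consistency conditions of no-signaling proofs [10, 11]. We give a full proof of the form we need.

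**Lemma 8.** *Every language in EXP has a polynomial-time reduction that maps members to Yes instances and nonmembers to No instances. The length $\ell$ can be required to exceed any given constant.*

*Proof.* Fix the language and an input. The tableau of a one-tape Turing machine gives a polynomially bounded $d$, a constant alphabet $\Sigma$, a local rule $\Gamma:\Sigma^3\to\Sigma$, and rows $C_t:\mathbb Z_{2^d}\to\Sigma$ with
$$C_{t+1}(i)=\Gamma\big(C_t(i-1),C_t(i),C_t(i+1)\big).$$
The row $C_0$ is blank outside polynomially many cells. The input is accepted exactly when $C_{2^d}(0)$ is a designated symbol $\mathsf{acc}$.

**Polynomials.** Put $H=(d+1)2^d$ and $\Delta=3|\Sigma|d^2+d$. Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge4\Delta H$. It can be constructed in deterministic polynomial time [15].

Embed $\Sigma$ in $\mathbb F$, and interpolate $\Gamma$ by a polynomial of degree at most $3|\Sigma|$. Write cell indices as vectors in $\{0,1\}^d$, least significant bit first. Adding and subtracting one are then the polynomial maps
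$$z^+_i=z_i+\prod_{j<i}z_j,\qquad z^-_i=z_i+\prod_{j<i}(1+z_j).$$

Let $g_0$ be the multilinear extension of $C_0$, which can be evaluated in polynomial time. For $0\le t<H$ and $i=t\bmod(d+1)$, define
$$g_{t+1}(z)=\begin{cases}\Gamma\big(g_t(z^-),g_t(z),g_t(z^+)\big)&\text{if }i=0,\\ (1-z_i)\,g_t(z|_{z_i=0})+z_i\,g_t(z|_{z_i=1})&\text{if }i>0.\end{cases}$$
By induction, $g_{(d+1)t}$ is the multilinear extension of $C_t$, and every $g_t$ has total degree at most $\Delta$. The input is accepted exactly when $g_H(0)=\mathsf{acc}$.

For $t\ge1$, the value $g_t(z)$ is determined by the values of $g_{t-1}$ at three efficiently computable points, possibly with repetition. Let $\chi_{t,z}:\mathbb F\to\mathbb F^d$ be the curve of degree at most two that visits these points at three fixed distinct parameters.

**Nodes and labels.** A *node* is a triple $v=(t,z,s_0)\in\{0,\dots,H\}\times\mathbb F^d\times\mathbb F$. Its *level* is $t$ and its *true value* is $g_t(z)$. The *root* is $(H,0,0)$. If $t\ge1$, then $v$ has a child $v[s]=(t-1,\chi_{t,z}(s),s)$ for each $s\in\mathbb F$.

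A *label* is a univariate polynomial of degree at most $2\Delta$. For $t\ge1$, let $\mathrm{val}_v(P)$ be the result of the recurrence for $g_t(z)$ when the values of $P$ at the three fixed parameters replace the values of $g_{t-1}$. The *true label* of $v$ is $P_v=g_{t-1}\circ\chi_{t,z}$. For $t=0$, put $\mathrm{val}_v(P)=g_0(z)$ and $P_v=0$. In both cases $\mathrm{val}_v(P_v)$ is the true value of $v$.

A quadruple $(v,P,v',P')$ is *consistent* if it meets these conditions:

- (a) If $v=v'$, then $P=P'$.
- (b) If $v'=v[s]$, then $P(s)=\mathrm{val}_{v'}(P')$.
- (c) If $v$ is the root, then $\mathrm{val}_v(P)=\mathsf{acc}$.

Consistency is decidable in polynomial time, since $s$ can be read from $v'$.

**Edges.** Let $\mathcal N$ and $\mathcal P$ be the sets of nodes and labels. Number the nodes cyclically, and write $v+1$ for the next node. Choose a sufficiently large, polynomially bounded $\ell\ge5$, so that each triple $(v,P,v')$ has its own efficiently decodable $\ell$-bit name $\langle v,P,v'\rangle$. The set $R$ has two kinds of edges.

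- Each consistent quadruple gives the *test edge*
$$\big(0^\ell,\ \langle v,P,v'\rangle,\ \langle v,P,v'+1\rangle,\ \langle v',P',v\rangle,\ \langle v',P',v+1\rangle\big).$$
- All strings $o\ne0^\ell$, $u$ and $u'$ give the *padding edge* $(o,u,u,u',u')$.

**Accepted inputs.** For each pair $(v,v')$, give weight $|\mathcal N|^{-2}$ to the test edge with the true labels. This puts load $1$ on $(1,0^\ell)$. In each of the other four coordinates it produces the same load function $a(\cdot)$, of total $1$. Give the padding edge $(o,u,u,u',u')$ the weight $(1-a(u))(1-a(u'))/(2^\ell-1)^2$. Every load is now $1$.

**Rejected inputs.** Suppose that $\lambda$ is nearly perfect. Let $\lambda_{v,v'}$ be the measure on label pairs $(P,P')$ given by the test edges of $(v,v')$. By (a), the two marginals of $\lambda_{v,v}$ coincide. Call this marginal $\pi_v$.

Padding edges load the second and third coordinates equally. Comparing the two loads of $\langle v,P,v'+1\rangle$ shows that the first marginals of $\lambda_{v,v'}$ and $\lambda_{v,v'+1}$ differ by at most $2\theta$ at $P$. The last two coordinates give the same bound for the second marginals of $\lambda_{v,v'}$ and $\lambda_{v+1,v'}$. Consequently, on every set of labels, the two marginals of $\lambda_{v,v'}$ are within
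$$\zeta=2|\mathcal N||\mathcal P|\theta$$
of $\pi_v$ and $\pi_{v'}$, respectively.

Let $\varepsilon_t$ be the maximum, over nodes $v$ of level $t$, of the $\pi_v$-mass of the labels $P$ for which $\mathrm{val}_v(P)$ is not the true value. Thus $\varepsilon_0=0$. If $v$ has level $t\ge1$, then $P_v(s)$ is the true value of $v[s]$. Applying (b) to $\lambda_{v,v[s]}$ gives
$$\pi_v\{P:P(s)\ne P_v(s)\}\le\varepsilon_{t-1}+2\zeta\qquad\text{for every }s\in\mathbb F.$$
Distinct labels agree on at most a $2\Delta/|\mathbb F|\le1/(2H)$ fraction of $\mathbb F$. Averaging over $s$, we obtain $(1-\frac1{2H})\varepsilon_t\le\varepsilon_{t-1}+2\zeta$. Since $(1-\frac1{2H})^H\ge\frac12$, it follows that $\varepsilon_H\le4H\zeta$.

The input is rejected, so by (c) the entire mass of $\pi_{\mathrm{root}}$ is at most $4H\zeta$. Passing through $\lambda_{\mathrm{root},v'}$ and $\pi_{v'}$, we see that every $\lambda_{v,v'}$ has mass at most $4H\zeta+3\zeta\le7H\zeta$. As $H\le|\mathcal N|$ and $|\mathcal N|^2|\mathcal P|\le2^\ell$, the load of $(1,0^\ell)$ is at most
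$$7H|\mathcal N|^2\zeta\le14\cdot2^{2\ell}\theta<\tfrac12 .$$
This is a contradiction. ∎

## 5 EXP-Completeness Results

We use one fact about Kneser graphs [12]. Let $N\ge2\alpha$, and let $\mathbf G$ be the $0/1$ matrix that records which pairs of $\alpha$-subsets of an $N$-set are disjoint. Its eigenvalues are $(-1)^i\binom{N-\alpha-i}{\alpha-i}$ for $0\le i\le\alpha$. These are nonzero integers and $\mathbf G$ is symmetric, so
$$\|\mathbf Gx\|_2\ge\|x\|_2\quad\text{for every }x.\tag{1}$$

**Theorem 9.** *Election Risk is EXP-complete for the majority rule with two candidates and binary vote counts.*

*More precisely, fix $\delta>0$ and a nonempty open interval $I\subseteq(0,1)$. It is EXP-hard to distinguish elections with risk exactly $p$ from elections with risk less than $p-2^{-n^\delta}$, even if both $p$ and the risk lie in $I$. The same holds for every fixed $m\ge2$, under every scoring rule and the Condorcet rule.*

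*Proof.* By Lemmas 3 and 8, it suffices to turn a Fractional Matching instance $R$ into a threshold game with one rival.

**Parameters.** Fix a rational $\beta>0$ with $e^{-1/\beta}\in I$, and put
$$\alpha=\ell+1,\quad K=\lceil\beta\alpha\rceil,\quad N=K\alpha,\quad J=N^3,\quad Q=\binom N\alpha,\quad\gamma=\frac{K2^\ell}{Q}.$$
A uniform $\alpha$-subset of an $N$-set avoids $s$ given elements with probability
$$q(s)=\varphi(0)\cdots\varphi(s-1),\qquad\text{where }\varphi(i)=1-\frac{\alpha}{N-i}.$$
Set $p=q(\alpha)$. It lies between $(1-\frac1{K-1})^\alpha$ and $(1-\frac1K)^\alpha$, so it tends to $e^{-1/\beta}$ as $\ell$ grows. Also $Q\ge K^\alpha$, so $\gamma\le(2/K)^\ell$. We may therefore assume that $\ell$ is large enough for
$$K\ge4,\qquad p\alpha\ge3,\qquad5\gamma\le N^{-2},\qquad[p-3N^{-2},\,p]\subseteq I.\tag{2}$$

**A linear system.** The *codeword* of a string $x\in\{0,1\}^\ell$ is the $\alpha$-set $\{0\}\cup\{2i-1+x_i:i\in[\ell]\}$. Call a tuple of five subsets of $\{0,\dots,N-1\}$ *legal* if none of them is a codeword, or if they are the codewords of the five strings of an edge of $R$.

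Take a polynomial-size NAND circuit for legality, with one variable per wire. For each gate with inputs $a,b$ and output $g$, add a new variable $s$ and the equation $a+b+2g-s=2$. For each variable $y$ so far, add a variable $\bar y$ and the equation $y+\bar y=1$. Require the output wire to equal $1$.

We obtain an integer system $My=c$ in variables $y_1,\dots,y_h$, of which the first $5N$ are the inputs. Every nonnegative integer solution is a $0/1$ vector with legal inputs. Every legal input extends to exactly one such solution.

**The voter groups.** The groups are divided into blocks $V_1,\dots,V_r$ of size $N$.

- The *main blocks* $V_1,\dots,V_5$ are copies of $\{0,\dots,N-1\}$. For an attack $A$, let $\xi_1,\dots,\xi_{5N}$ indicate which of their groups belong to $A$.
- There is one *auxiliary block* for each of the bits
$$z,\qquad u_\kappa\ \ (\kappa\in[J]),\qquad b_{\kappa,i,t}\ \ (\kappa\in[J],\ i\in[h],\ t\in[J]).$$
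One group of each auxiliary block is *marked*. The bit indicates whether that group belongs to $A$.

Let $Y_\kappa$ be the vector with entries $Y_{\kappa,i}=\sum_t b_{\kappa,i,t}-Ju_\kappa$. Consider the equations
$$\sum_\kappa u_\kappa=1+(J-K)z,\tag{3}$$
$$MY_\kappa=(1-Ku_\kappa)\,c\qquad(\kappa\in[J]),\tag{4}$$
$$Y_{\kappa,i}=\xi_i-u_\kappa\qquad(\kappa\in[J],\ i\in[5N]).\tag{5}$$
All of them hold when every indicator is replaced by $1/K$.

Apply Lemma 4 to the functions $f_j(A)=|A\cap V_j|-\alpha$ for $j=1,\dots,r$, followed by the differences between the two sides of each equation in (3)–(5). This gives weights $w$ of total $W$, the threshold $T=W/K$ and the budget $k_a=r\alpha$. Set $k_d=\alpha$. The construction takes polynomial time.

We record two properties.

**(P1)** *If $A$ is viable and $w(A)=T$, then $(A\cap V_1,\dots,A\cap V_5)$ is legal.* Indeed, (3)–(5) hold by Lemma 4. The right side of (3) is less than $J$, so some $u_\kappa$ is $0$. For this $\kappa$, the vector $Y_\kappa$ is a nonnegative integer solution of $My=c$ with inputs $\xi$.

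**(P2)** *The risk is at most $p$.* A viable set contains at least $\alpha$ groups of $V_1$. It therefore avoids a uniform $\alpha$-subset of $V_1$ with probability at most $p$.

**Forward direction: the attack.** Let $\lambda$ be a perfect fractional matching. Its total weight is $2^\ell$. We draw an attack $A$ in three steps.

*Step 1.* We split each main block into an ordered list of $K$ parts of size $\alpha$. All codewords contain $0$, so at most one part of a partition is a codeword. A uniform partition has such a part with probability $\gamma$. We use two branches.

- With probability $1-\gamma$, draw five independent partitions, each uniform among those without a codeword.
- With probability $\gamma$, draw a uniform position $\nu\in[K]$ and, independently, an edge $e$ with probability $\lambda(e)/2^\ell$. Make the codeword of $e_j$ the $\nu$-th part of $V_j$, and complete each partition uniformly.

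Since all loads are $1$, each of the five partitions is uniform. For every $\nu$, the five parts at position $\nu$ form a legal tuple. Let $y^\nu$ be the corresponding solution of $My=c$. By symmetry, $y^1,\dots,y^K$ have the same distribution. We attack the first part of each main block.

*Step 2.* Independently of Step 1, set $z=1$ with probability $1/K$. Draw $(u_\kappa)_{\kappa\in[J]}$ uniformly among the vectors with exactly one $1$ if $z=0$, and among those with exactly $K-1$ zeros if $z=1$.

Then, for each $\kappa$ and $i$, draw $(b_{\kappa,i,t})_{t\in[J]}$ uniformly among the vectors with exactly $y^1_i$ ones if $u_\kappa=0$, and among those with exactly $\sum_{\nu\ge2}y_i^\nu$ zeros if $u_\kappa=1$.

*Step 3.* For each auxiliary block, independently draw one uniform $\alpha$-subset containing the marked group and one not containing it. Attack the one that agrees with the bit of the block.

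Equation (3) holds by construction. Moreover,
$$Y_\kappa=y^1\ \text{ if }u_\kappa=0,\qquad Y_\kappa=-\sum_{\nu\ge2}y^\nu\ \text{ if }u_\kappa=1.$$
This gives (4). It also gives (5), because each main group lies in exactly one part. Every block contains exactly $\alpha$ attacked groups. Hence $w(A)=T$, and $A$ is always viable.

Taking expectations in (3) and using symmetry gives $\mathbb E[u_\kappa]=1/K$. The bit $u_\kappa$ is independent of Step 1, so
$$\mathbb E[Y_\kappa]=\Big(1-\frac1K\Big)\mathbb E[y^1]-\frac{K-1}K\,\mathbb E[y^1]=0 .$$
By symmetry in $t$, every $b_{\kappa,i,t}$ also has mean $1/K=\alpha/N$. Thus $A$ meets every block in a uniform $\alpha$-subset.

**Forward direction: the defenses.** We show that $\Pr[A\cap D=\emptyset]\ge p$ for every defense $D$. We may assume $|D|=\alpha$.

*Case 1: $D$ lies in one block.* The probability is exactly $p$, by uniformity.

*Case 2: $D$ consists of one marked group, from any block, and $\alpha-1$ unmarked groups of a single auxiliary block.* The marked group is avoided with probability $\varphi(0)$. Condition on Steps 1 and 2. The unmarked groups are avoided with probability $\varphi(1)\cdots\varphi(\alpha-1)$ if the bit of their block is $0$, and with at least this probability if it is $1$. The overall probability is at least $p$.

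*Case 3: any other $D$.* We compare $A$ with a simpler random set $A^\circ$. In $A^\circ$, the main blocks are uniform $\alpha$-subsets, independent of each other and of $z$. Every auxiliary bit equals $z$, and Step 3 is unchanged.

The partitions of Step 1 have total variation distance at most $1-(1-\gamma)^5\le5\gamma$ from five independent uniform partitions. Each auxiliary bit of $A$ differs from $z$ with probability at most $2K/J$, and $D$ meets at most $\alpha$ blocks. Therefore
$$\Pr[A\cap D=\emptyset]\ \ge\ \Pr[A^\circ\cap D=\emptyset]-5\gamma-\frac{2\alpha K}J\ \ge\ \Pr[A^\circ\cap D=\emptyset]-\frac3{N^2}.\tag{6}$$

List the elements of $D$, with the marked groups first. We bound $\Pr[A^\circ\cap D=\emptyset]$ from below by a product with one factor for each element.

- Suppose that $D$ has no marked group. Given $z$, the blocks are independent, and the probability that a block avoids $D$ is a nondecreasing function of $z$. For nonnegative nondecreasing functions of one random variable, the mean of the product is at least the product of the means. So the probability is at least $\prod_jq(|D\cap V_j|)$. An element preceded by $i$ elements of its block contributes the factor $\varphi(i)$.
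- Suppose that $D$ has a marked group. Avoiding $D$ requires $z=0$. The first marked group contributes $\varphi(0)$, and the other marked groups contribute $1$. A main group preceded by $i$ elements of its block contributes $\varphi(i)$. An unmarked auxiliary group preceded by $i$ unmarked elements of its block contributes $\varphi(i+1)$.

The function $\varphi$ is decreasing, so in both situations the $t$-th factor is at least $\varphi(t-1)$. The last factor equals $\varphi(\alpha-1)$ only in Cases 1 and 2. In Case 3 it is at least $\varphi(\alpha-2)$, and hence
$$\Pr[A^\circ\cap D=\emptyset]\ \ge\ p\,\frac{\varphi(\alpha-2)}{\varphi(\alpha-1)}\ \ge\ p\Big(1+\frac\alpha{N^2}\Big)\ \ge\ p+\frac3{N^2}.$$
With (6), this settles Case 3. By (P2), a Yes instance has risk exactly $p$.

For an arbitrary $R$, the attacker can still run the three steps using only the first branch of Step 1. The attack remains viable, and (6) remains valid for every $D$. Since $A^\circ$ avoids every $D$ with probability at least $p$, the risk is always at least $p-3N^{-2}$. By (2), it always lies in $I$.

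**Reverse direction.** Put
$$\eta=\frac{\theta}{Q^3(W+1)(Q+1)^r}.$$
Suppose that a distribution on viable sets beats every defense with probability at least $p-\eta$. We construct a nearly perfect fractional matching.

*The block sizes are forced.* Let $\rho_j$ be the probability that $|A\cap V_i|\ne\alpha$ for some $i\le j$, with $\rho_0=0$. If the first $j-1$ blocks contain exactly $\alpha$ attacked groups each, then Lemma 4 gives $|A\cap V_j|\ge\alpha$.

Let the defender protect a uniform $\alpha$-subset of $V_j$. Then $A$ beats the defense with probability $q(|A\cap V_j|)$, and $q(\alpha+1)\le p-1/Q$. Hence
$$p-\eta\ \le\ \rho_{j-1}+p-\frac{\rho_j-\rho_{j-1}}Q .$$
This rearranges to $\eta+\rho_j\le(Q+1)(\eta+\rho_{j-1})$. So $\eta+\rho_r\le\eta_1$, where $\eta_1=(Q+1)^r\eta<1$.

From now on, condition on the event that every block contains exactly $\alpha$ attacked groups. The conditioned attack beats every defense with probability at least $p-\eta_1$.

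*Each block is almost uniform.* Let $\pi$ be the distribution of $A\cap V_j$, and let $\pi_0$ be the uniform distribution on the $\alpha$-subsets of $V_j$. The entries of $\mathbf G\pi$ are the success probabilities against the defenses of size $\alpha$ inside $V_j$. They are at least $p-\eta_1$, and their average is $p$. Every entry of $\mathbf G\pi_0$ equals $p$. By (1),
$$\|\pi-\pi_0\|_2\le\|\mathbf G(\pi-\pi_0)\|_2\le\|\mathbf G(\pi-\pi_0)\|_1\le2Q\eta_1 .$$
Thus the total variation distance between $\pi$ and $\pi_0$ is at most $\eta_2=Q^2\eta_1$.

*The equations almost always hold.* Every group is attacked with probability at most $1/K+\eta_2$, so $\mathbb E[w(A)-T]\le W\eta_2$. Since $w(A)-T$ is a nonnegative integer, $\Pr[w(A)\ne T]\le W\eta_2$.

For $e\in R$, define
$$\lambda(e)=Q\cdot\Pr\big[w(A)=T\text{ and }A\cap V_j\text{ is the codeword of }e_j\text{ for all }j\in[5]\big].$$
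By (P1), the load of $(j,x)$ is $Q$ times the probability that $w(A)=T$ and $A\cap V_j$ is the codeword of $x$. It differs from $1$ by at most $Q(W+1)\eta_2=\theta$. So $\lambda$ is nearly perfect.

Consequently, a No instance has risk less than $p-\eta$. The number $\log(1/\eta)$ is polynomial in the size of the given circuit. Adding polynomially many groups of weight $0$ leaves the risk unchanged and ensures $2^{-n^\delta}\le\eta$. ∎

**Corollary 10.** *The following hold for two-candidate majority elections with binary vote counts. Here $s$ denotes the input length.*

1. *There is a constant $c>0$ such that no deterministic algorithm decides Election Risk in time $O(2^{s^c})$. No deterministic algorithm approximates the risk within $\varepsilon$ in time polynomial in $s$ and $\log(1/\varepsilon)$.*
2. *Given $N$, it is EXP-complete to decide whether it is optimal to protect a uniform $k_d$-subset of the $N$ groups in which the winner has the largest lead.*
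3. *Unless EXP = PSPACE, there is no polynomial $P$ such that every election has a circuit of size $P(s)$ that turns uniform random bits into a defense within $2^{-n}$ of optimal.*

*Proof.* Part 1 follows from Theorem 9 and the time hierarchy theorem.

For part 2, membership in EXP is immediate. By Lemma 4(3), the $N$ groups with the largest lead in our construction form $V_1$. Against the stated defense, the best attack succeeds with probability exactly $p$. This follows from (P2) and the existence, for every $R$, of viable sets with exactly $\alpha$ groups in $V_1$. The defense is therefore optimal for Yes instances and not optimal for No instances.

For part 3, use Theorem 9 with $\delta=1$. In polynomial space we can enumerate all circuits of size $P(s)$, all attacks and all random strings. So we can test whether some such circuit outputs valid defenses and keeps every attack below success probability $p$. This never happens for a Yes instance. If $P$ exists, it always happens for a No instance. ∎

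The two-candidate construction uses exponentially large vote counts. They are unnecessary when the number of candidates may grow.

**Theorem 11.** *For every scoring rule and the Condorcet rule, Election Risk with an unbounded number of candidates is EXP-complete even with unary vote counts.*

*Proof.* Let $R$ be a Fractional Matching instance. Let $X$ consist of five single groups and $\ell$ pairs of groups. Name the vertex $(j,x)$ by the $(\ell+1)$-subset of $X$ that contains the $j$-th single group and the members of the pairs selected by $x$. Call the other $(\ell+1)$-subsets *spare*, and let $B$ be their number. Put $\tau=2^\ell+B$.

A *list* is a tuple $(S_1,\dots,S_5)$ that consists either of the names of the vertices of an edge, or of five copies of a spare set. Construct a polynomial-size CNF formula in $h$ variables whose satisfying assignments describe exactly the lists. Among its variables are $y_{j,i}$, indicating that $i\in S_j$. Include the clause $y\vee\neg y$ for every variable $y$.

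Let $Y$ contain two groups for each literal, so $|Y|=4h$. The groups of the game are $X\cup Y$, with $k_d=h$ and $k_a=4h+\ell+1$. We have one rival for each of the following sets $Z$.

- For each clause, $Z$ consists of the groups of its literals.
- For each $(i_1,\dots,i_5)\in X^5$, $Z$ consists of $i_1,\dots,i_5$ and the groups of the positive literals $y_{1,i_1},\dots,y_{5,i_5}$.

With $L=|X|+|Y|$, this rival has the weights $L\mathbf 1_Y+\mathbf 1_Z$ and the threshold $3hL+|Z|$. An attack succeeds exactly when it deletes more than $3h$ groups of $Y$, or deletes exactly $3h$ of them and all of some $Z$. All weights are polynomially bounded, so Lemma 3 gives polynomially many voters. Set $\varepsilon=\theta/\tau$ and $p=1-(1-\varepsilon)/\tau$.

Consider an attack $Y\cup S$ with $S\subseteq X$ and $|S|=\ell+1$. A defense that stops it must protect $h$ groups of $Y$ and meet every clause set. It therefore protects exactly one group per variable and describes a list. By the second family of rivals, such a defense stops the attack exactly when $S$ occurs in the list.

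Suppose that $\lambda$ is perfect. Choose the list of an edge $e$ with probability $\lambda(e)/\tau$, and the list of each spare set with probability $1/\tau$. Extend the list to a satisfying assignment, and protect a random one of the two groups of each true literal. An attack that contains $Y$ fails with probability at least $1/\tau$. An attack that omits a group of $Y$ fails whenever this group is unprotected, which has probability at least $1/2$. So the risk is at most $1-1/\tau<p$.

Conversely, suppose that the risk is less than $p$. Let $\lambda(e)$ be $\tau$ times the probability that an optimal defense describes the list of $e$. Every $(\ell+1)$-set must occur in the described list with probability at least $(1-\varepsilon)/\tau$. Hence every load is at least $1-\varepsilon$, and the spare sets leave a total edge weight of at most $2^\ell+\varepsilon B$. Every load is then at most
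$$2^\ell+\varepsilon B-(2^\ell-1)(1-\varepsilon)\le1+\varepsilon\tau=1+\theta,$$
so $\lambda$ is nearly perfect. Since EXP is closed under complement, the theorem follows from Lemma 8. ∎

## 6 Conclusion

Allowing the defender to randomize takes the protection of a two-candidate election, with binary vote counts, from a sorting problem to an EXP-complete one. The hardness applies to polynomially many bits of the risk. In particular, unless EXP = PSPACE, no polynomial-time method can reach that accuracy even if its integer programs are solved for free.

Our reductions need either binary vote counts or many candidates. We leave open the case of a fixed number of candidates and polynomially many voters. They also give no hardness for constant or inverse polynomial error with two candidates, and it would be interesting to know whether that case has an algorithm polynomial in the input length and $1/\varepsilon$.
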